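# Small Samples and Rare Events: Sharp Risk Bounds for Conjugate MAP in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected excess log-loss of the conjugate maximum a posteriori (MAP) estimator of an exponential family, given $n$ IID samples. Bounding this risk for general families and all $n$ was posed as an open problem by Le Priol et al. (2021). We first give a bound for every regular family and every $n\ge1$. It equals $1+\varepsilon$ times the exact risk formula of the Gaussian location model, plus an explicit exponentially decaying term. We then determine the exact worst-case rate for every family on a finite set, in terms of one number $\kappa\ge1$ computed from the sufficient statistics. Over all data distributions the risk is $\Theta(n^{-\kappa/(2\kappa-1)})$. Over members of the family it is $\Theta(1/n)$ if $\kappa=1$ and $\Theta((\log n)/n)$ otherwise. No estimator with values in the family has a better rate. A hierarchical log-linear model has $\kappa=1$ if it is decomposable and $\kappa\ge2$ if it is not. The main tool is a sharp Hölder inequality for moment matching that holds up to the boundary of the marginal polytope.

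## 1. Introduction

Fitting an exponential family is a density estimation problem in which a learner sees $n$ IID samples, averages their $d$ sufficient statistics, and returns the member of the family with that mean. This is maximum likelihood, and its expected log-loss is infinite whenever, for example, a category can go unobserved. The usual repair is to include in the average $n_0$ fictitious observations with mean $\mu_0$. The result is the MAP estimator under a conjugate prior. It generalizes Laplace's rule of succession, and it is also the last iterate of stochastic mirror descent on the log-loss.

The *risk* of the estimator is its expected log-loss minus that of the best member of the family. When the data come from the family, this is the expected Kullback–Leibler (KL) divergence from the truth to the estimate, whose classical asymptotic value is $d/(2n)$. Le Priol et al. (2021, Open Problem 1) pointed out that no general finite-sample bound is known. They ask for one that covers a broad range of families and applies to small $n$, ideally with a variance term of order $1/n$ and a bias term of order $1/n^2$.

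Existing bounds need one of two kinds of restrictions. The first is a *closed form* for the divergence. The second is *interiority*: either the sample is so large that the estimate is probably in a region where the loss is nearly quadratic, or the natural parameters are confined to a bounded set. Interiority leaves out the rare events that the prior was introduced to handle.

> **Our contribution.** We bound the risk of conjugate MAP for every regular exponential family and every sample size. For every family on a finite set we find its exact worst-case rate, with no interiority assumption.

We first review the closest results.

**Families with closed forms.** The risk is known exactly for a Gaussian mean, and is well understood for categorical distributions (Forster and Warmuth 2002, Braess and Sauer 2004). Le Priol et al. (2021) treat a Gaussian variance. Hendrikx (2024) treats a Gaussian with unknown mean and variance through mirror descent.

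**General families with many samples.** Kakade et al. (2010), Spokoiny (2012) and Ostrovskii and Bach (2021) obtain $O(d/n)$ bounds with high probability once $n$ exceeds a threshold. These do not control the unbounded loss on the failure event. Chowdhury et al. (2023) give confidence sets at all sample sizes, but for the divergence in the opposite direction and with a data-dependent radius.

**Bounded parameters.** Barron and Sheu (1991) assume a bounded log-density, and the guarantees of Dudík et al. (2007) grow with the norm of the comparator. These bounds are not uniform as the distribution approaches the boundary of the family.

### 1.1 Risk Bounds without Closed Forms or Interiority

Our first result (**Section 3**) concerns data from a member of any regular family. For all $n\ge1$, the risk is at most
$$(1+\varepsilon)\,\frac{nd+n_0^2r^2}{2(n+n_0)^2}$$
plus an explicit term that decays exponentially in $n$. Here $r$ is the Mahalanobis distance from the prior mean to the true mean. This is the form that Le Priol et al. (2021) ask for.

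The remainder depends on the true distribution. Our main result (**Section 4**) determines what holds uniformly when the sample space is finite. We define the *boundary index* $\kappa\ge1$ of a family, and prove that the worst-case risk of MAP has the following order.

| | $\kappa=1$ | $\kappa>1$ |
|---|---|---|
| Data from the family | $1/n$ | $(\log n)/n$ |
| Arbitrary data | $1/n$ | $n^{-\kappa/(2\kappa-1)}$ |

Each entry is also the minimax rate among *proper* estimators, meaning those that output a member of the family. Laplace's rule on the full table always achieves $O(1/n)$, so the second column is the price of properness.

Among hierarchical log-linear models, the first column applies exactly to the decomposable ones. An Ising model with external fields can therefore be learned properly at the uniform rate $1/n$ if and only if its graph is a forest. For three spins on a triangle, the two rates are $(\log n)/n$ and $n^{-2/3}$. To our knowledge, neither the general bound nor this classification was known.

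### 1.2 Further Related Work

Hazan et al. (2014) prove slow rates for proper logistic regression, using instances chosen according to the sample size and the norm bound. Improper methods avoid these lower bounds (Foster et al. 2018, Mourtada and Gaïffas 2022). Our lower bounds are related in spirit, but they identify the exponent of each fixed model. Exponents of the form $\kappa/(2\kappa-1)$ are familiar from margin and Bernstein conditions (Tsybakov 2004, Bartlett and Mendelson 2006). There $\kappa$ is an assumption on the distribution, whereas here it is computed from the model.

The faces of the marginal polytope govern the existence of the maximum likelihood estimate (Fienberg and Rinaldo 2012). Geiger et al. (2006) give algebraic characterizations of decomposability, to which we add a statistical one. Straszak and Vishnoi (2019) study the stability of maximum-entropy distributions in total variation, with an emphasis on the dependence on dimension.

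## 2. Problem Formulation and Our Approach

Let $\nu$ be a measure on a set $\mathcal X$, and let $T:\mathcal X\to\mathbb R^d$ with $d\ge1$. The family $\mathcal E$ consists of the densities $\exp(\langle\theta,T\rangle-A(\theta))$ with respect to $\nu$, for $\theta\in\Theta=\{A<\infty\}$. It is *regular* if $\Theta$ is open and nonempty and $T$ is not concentrated on a hyperplane. Then $\nabla A$ is a diffeomorphism from $\Theta$ onto the interior $\mathcal M$ of the convex hull of the support of $T$ (Barndorff-Nielsen 1978). We write $p_\mu$ for the member with mean $\mu\in\mathcal M$. A family on a finite set is regular once redundant statistics are removed.

Given $n_0>0$, $\mu_0\in\mathcal M$ and IID samples $X_1,\dots,X_n\sim P$, the MAP estimator is
$$\hat p=p_{\hat\mu},\qquad \hat\mu=\frac{n_0\mu_0+\sum_{i=1}^nT(X_i)}{n_0+n}.$$
The excess loss of $q\in\mathcal E$ and the risk of MAP are
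$$\mathrm{Ex}_P(q)=\sup_{p\in\mathcal E}\mathbb E_{X\sim P}\log\frac{p(X)}{q(X)}\ge0,\qquad \mathrm{Risk}_n(P)=\mathbb E\,\mathrm{Ex}_P(\hat p).$$
If $P\in\mathcal E$, then $\mathrm{Ex}_P(q)=\mathrm{KL}(P\|q)$. On a finite set we also use $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\chi^2(P\|Q)=\sum_x(P(x)-Q(x))^2/Q(x)$. Appendix A lists the standard facts that we need.

### 2.1 $O(d/n)$ Risk for Every Regular Family

When $\hat\mu$ is near the true mean, a quadratic expansion suffices, as in the large-sample literature. The difficulty is the complementary event.

**The prior as a penalty on the loss.** Since $\mathcal M$ is open, the prior mean can be pushed slightly further from the true mean. Fenchel's inequality at the displaced point shows that the prior penalizes a fixed multiple of the KL loss itself. The loss is therefore bounded by a penalized log-likelihood ratio.

**A mixture bound.** We control that ratio by the method of mixtures, which Chowdhury et al. (2023) also use for exponential families. Concavity converts the mixture into a bound at the estimate, by the shrinking-volume argument of Blum and Kalai (1999).

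### 2.2 Exact Worst-case Risk for Finite Families

**Faces versus spans.** Suppose that $P$ gives mass $\rho$ to a point $x$, and that $q\in\mathcal E$ has the same moments as $P$. Then $x$ lies in the smallest *face* containing the points with $q$-mass of order at least $\rho$. To estimate $\log q(x)$, however, we need $x$ to lie in the affine *span* of well-weighted points. The index $\kappa$ says that the threshold must be lowered to $\rho^\kappa$ to guarantee this. Balancing the noise $\sqrt{\rho/n}$ against the curvature $\rho^\kappa$ gives the exponent.

**A continuity argument.** MAP parameters can have size $\log n$, so bounding them directly would lose logarithmic factors. We instead move along a segment between two data distributions. The spanning set may change along the way, but each of the finitely many choices confines $\log q(x)$ to a short interval. Continuity then bounds its total movement.

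**Two hard instances.** Both lower bounds come from one extremal function for $\kappa$. For arbitrary data, we move mass onto a low-curvature point without changing any moment. For data from the family, we find two members that agree on all frequent points but differ by a power of $n$ on rare ones.

## 3. Risk Bound for Every Regular Family

Let $P=p_{\mu^*}$ have natural parameter $\theta^*$ and covariance $\Sigma=\nabla^2A(\theta^*)$. Put $r^2=(\mu_0-\mu^*)^\top\Sigma^{-1}(\mu_0-\mu^*)$. Given $\varepsilon\in(0,1]$, choose $\sigma>0$ and $s\in(0,1)$ such that:

- every $\theta$ with $(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)\le\sigma^2$ lies in $\Theta$ and satisfies $\Sigma/(1+\varepsilon)\preceq\nabla^2A(\theta)\preceq2\Sigma$;
- the point $\mu_s=\mu^*+(\mu_0-\mu^*)/(1-s)$ lies in $\mathcal M$.

These conditions do not restrict the family, since all sufficiently small $\sigma$ and $s$ satisfy them. Define $D=\mathrm{KL}(p_{\mu_s}\|P)$ and
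$$\lambda_n=\log\frac{32d\sqrt{n+n_0}}{\min\{n_0s,1\}\min\{\sigma^2,1\}},\qquad \xi_n=\left[\frac{(n+n_0)\sigma^2}{512}-\frac{n_0\sigma r}{32}-d\right]^+.$$

For the analysis, replace $T$ by $\Sigma^{-1/2}(T-\mu^*)$, which changes neither the family nor the estimator. Then $\mu^*=0$, $\Sigma=I$ and $\|\mu_0\|=r$. Let $L(y)=\log\mathbb E_Pe^{\langle y,T\rangle}$. This is the KL divergence from $P$ to the member with parameter $\theta^*+y$. The loss of MAP is $L(\hat y)$, where $\hat y$ minimizes $L(y)-\langle y,\hat\mu\rangle$. The next two lemmas are proved in Appendix B.

**Lemma 1.** *On the event $\mathcal G=\{\|\hat\mu\|<\sigma/4\}$ we have $L(\hat y)\le(1+\varepsilon)\|\hat\mu\|^2/2$. Moreover, $\Pr(\mathcal G^c)\le e^{-2\xi_n}$.*

**Lemma 2.** *Let $b=n_0s/2$ and $\varphi(y)=\langle y,\sum_iT(X_i)\rangle-(n+b)L(y)$. Then*
$$bL(\hat y)\le\varphi(\hat y)+n_0D\qquad\text{and}\qquad\mathbb Ee^{\varphi(\hat y)/2}\le e^{d\lambda_n}.$$

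**Theorem 1.** *For every regular family, every $P\in\mathcal E$, every prior $(n_0,\mu_0)$ and every $n\ge1$,*
$$\mathbb E\,\mathrm{KL}(P\|\hat p)\le(1+\varepsilon)\frac{nd+n_0^2r^2}{2(n+n_0)^2}+\frac2s\left(D+\frac{4d\lambda_n}{n_0}\right)e^{-\xi_n}.$$

*Proof.* Since $\mathbb E\|\hat\mu\|^2=(nd+n_0^2r^2)/(n+n_0)^2$, Lemma 1 bounds the contribution of $\mathcal G$ by the first term.

Let $\pi=\Pr(\mathcal G^c)$, which we may assume is positive. Jensen's inequality conditional on $\mathcal G^c$, together with Lemma 2, gives
$$\mathbb E[\varphi(\hat y)\mathbf 1_{\mathcal G^c}]\le2\pi\big(d\lambda_n+\log(1/\pi)\big)\le4\sqrt\pi\,d\lambda_n,$$
where we used $\sqrt\pi\log(1/\pi)\le1\le d\lambda_n$. Hence $\mathbb E[L(\hat y)\mathbf 1_{\mathcal G^c}]\le\sqrt\pi\,(4d\lambda_n+n_0D)/b$. By Lemma 1, this is at most the second term. ∎

**Example 1.** For a Gaussian mean, we may let $\sigma\to\infty$ and $\varepsilon\to0$, and the bound becomes the exact risk. For Gaussians with unknown mean and covariance, $A$ is conjugate to one half of a log-determinant barrier. Self-concordance (Nesterov 2018, Section 5.1) then keeps its Hessian within factors $(1-\sqrt2\sigma)^{\pm2}$ of $\Sigma$. So $\varepsilon=1$ and $\sigma=1/5$ are valid in every dimension.

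The remainder is needed for small $n$. Take centered Gaussians in an even dimension $k$, with $\mu_0=\mu^*$, $n_0=1$ and $n=k/2$. The normalized covariance estimate has $k/2$ eigenvalues equal to $1/(n+1)$, each contributing $(n-\log(n+1))/2$ to the loss. The risk is thus $\Omega(k^2)=\Omega(d)$, which matches Theorem 1 with $s=1/2$ up to the factor $\lambda_n$.

## 4. Exact Rates for Finite Families

In this section $|\mathcal X|=N<\infty$, and $\nu$ is a probability vector with smallest entry $\nu_{\min}>0$. Distributions are identified with their mass functions. The letters $c,C$ denote positive constants that depend only on the family and the prior.

Let $\mathcal L$ be the linear span of the functions $1,T_1,\dots,T_d$, and let $\mathcal L_+$ be its cone of nonnegative functions. Then $\mathcal E$ is the set of positive distributions $q$ with $\log(q/\nu)\in\mathcal L$. For a positive distribution $P$, let $\Pi P$ be the member of $\mathcal E$ with the same mean. If $P_n$ is the empirical distribution, then
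$$\hat p=\Pi\hat P,\qquad \hat P=(1-\gamma)P_n+\gamma p_{\mu_0},\qquad\gamma=\frac{n_0}{n+n_0}.$$
Proofs not given in this section are in Appendix C.

### 4.1 The Boundary Index

For $S\subseteq\mathcal X$, define
$$\begin{aligned}
\mathrm{span}(S)&=\{x: f(x)=0\text{ for every }f\in\mathcal L\text{ that vanishes on }S\},\\
\mathrm{face}(S)&=\{x: f(x)=0\text{ for every }f\in\mathcal L_+\text{ that vanishes on }S\}.
\end{aligned}$$
The first set consists of the points mapped by $T$ into the affine hull of $T(S)$. The second consists of those mapped into the smallest face of $\mathrm{conv}\,T(\mathcal X)$ containing $T(S)$. Both are monotone in $S$, and $S\subseteq\mathrm{span}(S)\subseteq\mathrm{face}(S)$.

**Definition 1.** The *boundary index* $\kappa$ is the infimum of all $k\ge1$ such that
$$\mathrm{face}(\{u\le1\})\subseteq\mathrm{span}(\{u\le k\})\qquad\text{for every }u\in\mathcal L_+.\tag{1}$$
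We write $\alpha=\kappa/(2\kappa-1)$.

We use two further constants. Fix finitely many generators of the polyhedral cone $\mathcal L_+$, each with maximum $1$, and let $\beta$ be the smallest positive value they take. Then $x\in\mathrm{face}(S)$ if and only if every generator that is positive at $x$ is positive somewhere on $S$. Checking the generators gives
$$\beta f(x)\le\sum_{z\in S}f(z)\qquad\text{for }f\in\mathcal L_+,\ x\in\mathrm{face}(S).\tag{2}$$
Next, for each pair $(B,x)$ with $x\in\mathrm{span}(B)$, fix coefficients such that
$$f(x)=\sum_{z\in B}a^{B,x}_zf(z)\qquad\text{for all }f\in\mathcal L.\tag{3}$$
Let $\Lambda$ be the largest value of $\sum_z|a^{B,x}_z|$ over these pairs.

**Lemma 3.** *The index $\kappa$ is finite, it is the largest value of finitely many linear programs, and (1) holds with $k=\kappa$. If $\kappa>1$, there are $u\in\mathcal L_+$ with $\min u=0$, a point $x^*\in\mathrm{face}(\{u\le1\})$, and a function $h\in\mathcal L$ that vanishes on $\{u<\kappa\}$ and has $h(x^*)=1$.*

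**Example 2.** Suppose that $\mathcal L=\{f:\sum_xw_xf(x)=0\}$, where $w$ has no zero entry. Then
$$\kappa=\frac{\sum_{x:w_x>0}w_x}{\min\{|w_x+w_z|:\ x\ne z,\ w_xw_z>0\}}.\tag{4}$$

- For $k\ge2$ binary variables with all interactions except the $k$-way one, $w$ is the parity function and $\kappa=2^{k-2}$. The Ising triangle is the case $k=3$.
- For logistic regression with an intercept, a covariate in $\{-1,0,1\}$ and an unrestricted covariate distribution, $w=(1,1,2,-1,-1,-2)$ and $\kappa=2$.
- For $w=(1,1,a,-2-a)$ with $a\ge1$, we get $\kappa=1+a/2$. So every $\alpha\in(1/2,3/4]$ occurs already on four points.

### 4.2 Stability of Moment Matching

The first lemma translates (1) into a statement about probabilities. Put $c_0=\beta\nu_{\min}/N$.

**Lemma 4.** *Let $P$ be positive and $q=\Pi P$. For every $x$,*
$$x\in\mathrm{span}\big(\{z:q(z)\ge(c_0P(x))^\kappa\}\big)\qquad\text{and}\qquad q(x)\ge(c_0P(x))^{N/\beta}.$$

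The next lemma is the Hölder inequality behind our upper bounds. Its constant does not depend on how close the distributions are to the boundary.

**Lemma 5.** *For every distribution $P$ and every positive distribution $Q$,*
$$\mathrm{Ex}_P(\Pi Q)\le C\,\chi^2(P\|Q)^{\alpha}.$$

We also need stability in total variation. The distribution $\Pi P$ solves a separable convex program whose right-hand side is the mean of $P$. Lipschitz bounds whose constants do not involve the objective are known for linear programs (Mangasarian and Shiau 1987) and for separable concave allocation programs (Jiang et al. 2022). We use the following version for the entropy program.

**Lemma 6.** *For positive distributions $P,Q$, we have $\|\Pi P-\Pi Q\|_1\le C\|P-Q\|_1$.*

### 4.3 Risk Analysis

**Theorem 2.** *For all $n\ge1$, we have $\sup_P\mathrm{Risk}_n(P)\le Cn^{-\kappa/(2\kappa-1)}$, where $P$ ranges over all distributions on $\mathcal X$. For all sufficiently large $n$, every proper estimator $\hat q$ satisfies $\sup_P\mathbb E\,\mathrm{Ex}_P(\hat q)\ge cn^{-\kappa/(2\kappa-1)}$.*

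*Proof.* Lemma 5, Jensen's inequality and Fact 3 give
$$\mathrm{Risk}_n(P)\le C\big(\mathbb E\chi^2(P\|\hat P)\big)^\alpha\le Cn^{-\alpha}.$$

For the lower bound, Facts 1 and 2 and the triangle inequality show that, for positive $P_1,P_2$ and every $q\in\mathcal E$,
$$\max_i\mathrm{Ex}_{P_i}(q)\ge\tfrac14H^2(\Pi P_1,\Pi P_2).\tag{5}$$

**Case (i): $\kappa=1$.** Fix a nonconstant $f\in\mathcal L$, and let $P_1,P_2\in\mathcal E$ be proportional to $\nu e^{\pm f/\sqrt n}$. Then $nH^2(P_1,P_2)\to\mathrm{Var}_\nu(f)>0$. Now (5) and Fact 4 give the lower bound $c/n$.

**Case (ii): $\kappa>1$.** Take $u,x^*,h$ from Lemma 3 and let $S=\{u\le1\}$. Note that $x^*\notin S$, because $h$ vanishes on $S$. By (2) and Farkas' lemma, there is a vector $w'\ge0$ such that
$$\beta^{-1}\sum_{z\in S}f(z)-f(x^*)=\langle w',f\rangle\qquad\text{for all }f\in\mathcal L.$$
Hence $w=w'+\mathbf 1_{x^*}-\beta^{-1}\mathbf 1_S$ is orthogonal to $\mathcal L$. In particular, its entries sum to zero.

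Let $\rho=n^{-1/(2\kappa-1)}$ and $\delta=\rho^\kappa=n^{-\alpha}$. Let $q_1=\nu\rho^u/Z\in\mathcal E$, whose normalizer satisfies $\nu_{\min}\le Z\le1$. Define
$$P_1=q_1+\tfrac12\beta\nu_{\min}\rho\,w,\qquad P_2=(1-\delta)P_1+\delta\mathbf 1_{x^*}.$$
Since $q_1\ge\nu_{\min}\rho$ on $S$, we have $P_1\ge q_1/2$. So $P_1$ is a positive distribution with $\Pi P_1=q_1$ and $P_1(x^*)\ge\beta\nu_{\min}\rho/2$. It follows that
$$H^2(P_1,P_2)\le\chi^2(P_2\|P_1)\le\frac{\delta^2}{P_1(x^*)}\le\frac{2}{\beta\nu_{\min}\,n}.$$

Let $q_2=\Pi P_2$. The function $h$ is supported on $U=\{u\ge\kappa\}$, and $q_1(U)\le\delta/\nu_{\min}$. So for large $n$,
$$\langle q_2-q_1,h\rangle=\langle P_2-P_1,h\rangle=\delta(1-\langle q_1,h\rangle)\ge\delta/2.$$
Sum the inequality $|q_2-q_1|\le(\sqrt{q_2}-\sqrt{q_1})^2+2\sqrt{q_1}\,|\sqrt{q_2}-\sqrt{q_1}|$ over $U$ and apply Cauchy–Schwarz. This gives
$$\delta/2\le\|h\|_\infty\Big(H^2(q_1,q_2)+2H(q_1,q_2)\sqrt{\delta/\nu_{\min}}\Big),$$
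and therefore $H^2(q_1,q_2)\ge c\delta$. Now (5) and Fact 4 finish the proof. ∎

**Theorem 3.** *Let $\epsilon_n=1/n$ if $\kappa=1$ and $\epsilon_n=(\log n)/n$ if $\kappa>1$. For all $n\ge2$, we have $\sup_{P\in\mathcal E}\mathrm{Risk}_n(P)\le C\epsilon_n$. For all sufficiently large $n$, every proper estimator $\hat q$ satisfies $\sup_{P\in\mathcal E}\mathbb E\,\mathrm{KL}(P\|\hat q)\ge c\epsilon_n$.*

*Proof.* The case $\kappa=1$ is covered by the previous proof, where the two hard distributions lie in $\mathcal E$. Assume $\kappa>1$.

**Upper bound.** Let $P\in\mathcal E$ and $P'=(1-\gamma)P_n+\gamma P$. By Facts 1 and 2, both $H^2(P,P')$ and $H^2(P',\Pi P')$ are at most $\mathrm{KL}(P'\|P)\le\chi^2(P_n\|P)$. The last quantity has mean $(N-1)/n$. By Lemma 6,
$$H^2(\Pi P',\hat p)\le C\|P'-\hat P\|_1\le2C\gamma.$$
The triangle inequality gives $\mathbb EH^2(P,\hat p)\le C/n$.

Since $\min_x\hat P(x)\ge c/n$, Lemma 4 gives $\max_x\log(1/\hat p(x))\le C\log n$ on every sample. The last inequality of Fact 2 then yields the upper bound.

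**Lower bound.** Take $u,x^*,h$ from Lemma 3 and let $S=\{u\le1\}$. Choose $\tau>1$ such that $u>\tau$ outside $S$, and consider the polyhedron
$$\mathcal V=\{v\in\mathcal L:\ v=u/\tau\text{ on }S,\ \ v\ge1\text{ outside }S\}.$$
It lies in the nonnegative orthant, so it is the sum of the convex hull of its vertices and its recession cone. The recession directions are nonnegative and vanish on $S$, so they vanish at $x^*$. However, $u/\tau+th\in\mathcal V$ for all small $t$, so $v(x^*)$ is not constant on $\mathcal V$. Hence $\mathcal V$ has two distinct vertices $v_1,v_2$.

The constraints active at $v_i$ are indexed by $B_i=\{v_i\le1\}$. Because $v_i$ is a vertex, no nonzero function in $\mathcal L$ vanishes on $B_i$. That is, $\mathrm{span}(B_i)=\mathcal X$.

Let $P_i=\nu n^{-v_i}/Z_i\in\mathcal E$, where $\nu_{\min}\le Z_i\le1$ because $\min v_i=0$. The two unnormalized weight vectors agree on $S$ and differ by at most $\nu(z)/n$ at every other point $z$. Hence
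$$H^2(P_1,P_2)\le\|P_1-P_2\|_1\le\frac2{\nu_{\min}\,n}.$$

Now take any $q\in\mathcal E$ and write $q=\nu n^{-v}$ with $v\in\mathcal L$. For some $i$ we have $\|v-v_i\|_\infty\ge\|v_1-v_2\|_\infty/2$. By (3), some $z\in B_i$ satisfies $|v(z)-v_i(z)|\ge c_1:=\|v_1-v_2\|_\infty/(2\Lambda)$. At this point,
$$P_i(z)\ge\frac{\nu_{\min}}n,\qquad\left|\log\frac{q(z)}{P_i(z)}\right|\ge c_1\log n-\log\frac1{\nu_{\min}}.$$
Finally, $\mathrm{KL}(P_i\|q)=\sum_xP_i(x)\,\psi\big(\log(q(x)/P_i(x))\big)$, where $\psi(y)=e^y-1-y\ge\max\{0,|y|-1\}$. Keeping only the term at $z$ gives $\mathrm{KL}(P_i\|q)\ge c(\log n)/n$ for large $n$. Fact 4 completes the proof. ∎

### 4.4 Hierarchical Log-linear Models

Let $\mathcal X=\prod_{j\in V}\mathcal X_j$, where each $\mathcal X_j$ is finite and contains two levels labeled $0$ and $1$. Let $\Delta$ be a downward-closed collection of subsets of $V$ that contains all singletons. In the *hierarchical model* $\Delta$, the measure $\nu$ is uniform and $\mathcal L$ is spanned by the functions of $x_K$ for $K\in\Delta$. The model is *decomposable* if $\Delta$ is the set of cliques of a chordal graph.

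**Theorem 4.** *A decomposable model has $\kappa=1$. Every other hierarchical model has $\kappa\ge2$.*

*Proof.* Consider a decomposable model with maximal cliques $K_1,\dots,K_m$ and separators $S_2,\dots,S_m$. Writing $P_K$ for a marginal, we have $\Pi P=\prod_jP_{K_j}/\prod_jP_{S_j}$ (Lauritzen 1996, Section 4.4). So for positive $P,Q$,
$$\mathrm{KL}(\Pi P\|\Pi Q)=\sum_j\mathrm{KL}(P_{K_j}\|Q_{K_j})-\sum_j\mathrm{KL}(P_{S_j}\|Q_{S_j})\le m\,\chi^2(P\|Q).$$
By Fact 3, MAP has risk $O(1/n)$ uniformly over $\mathcal E$. Theorem 3 then forces $\kappa=1$.

For the converse, let $Y$ be the zero set of some $g\in\mathcal L_+$. We claim that the restriction of $\mathcal L$ to $Y$ has index at most $\kappa$. Let $u\in\mathcal L$ be nonnegative on $Y$, and choose $M$ so that $u'=u+Mg$ exceeds $\kappa$ outside $Y$. Using a subscript for operations in the restricted family,
$$\mathrm{face}_Y(\{u\le1\}\cap Y)\subseteq\mathrm{face}(\{u'\le1\})\cap Y\subseteq\mathrm{span}(\{u'\le\kappa\})\cap Y=\mathrm{span}_Y(\{u\le\kappa\}\cap Y).$$
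This proves the claim.

Let $G$ be the graph formed by the two-element sets in $\Delta$. If the model is not decomposable, one of two cases occurs.

**Case (i): some clique of $G$ is not in $\Delta$.** Take a minimal such clique $K$, so that $|K|\ge3$. Let $Y$ be the set where $x_j\in\{0,1\}$ for $j\in K$ and $x_j=0$ for $j\notin K$. It is the zero set of a sum of one-variable indicators. The restricted family has all interactions on $K$ except the highest. By Example 2, its index is $2^{|K|-2}\ge2$.

**Case (ii): $G$ has a chordless cycle $j_1,\dots,j_k$ with $k\ge4$.** Restrict to the cycle in the same way, and also require $x_{j_3}=\dots=x_{j_k}$. The added requirement is the zero set of a sum of edge indicators. The restricted family is the Ising triangle, whose index is $2$. ∎

**Remarks.** Theorem 3 shows that some dependence on the true distribution is necessary in Theorem 1. For the Ising triangle with a uniform prior, $\mathrm{KL}(P\|p_{\mu_0})\le\log8$ for every $P$, and yet no bound $C/n$ holds uniformly. The constants in Theorems 2 and 3 depend on the family, and our proofs allow them to be exponential in $N$ or worse. Le Priol et al. (2021) also ask about maximum likelihood, whose risk is infinite for every finite family, and about general rates for stochastic mirror descent. Our upper bounds concern MAP only.

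## Appendix A. Useful Known Results

All distributions in this appendix are on a finite set.

**Fact 1 (moment matching; Barndorff-Nielsen 1978).** The map $\Pi$ is continuous on positive distributions, and $\langle\Pi P,f\rangle=\langle P,f\rangle$ for $f\in\mathcal L$. Consequently, for $q\in\mathcal E$,
$$\mathrm{KL}(P\|q)=\mathrm{KL}(P\|\Pi P)+\mathrm{KL}(\Pi P\|q),\qquad\mathrm{Ex}_P(q)=\mathrm{KL}(\Pi P\|q).$$

**Fact 2 (divergence inequalities).** We have $H^2\le\mathrm{KL}\le\chi^2$ and $H^2(P,Q)\le\|P-Q\|_1$. Moreover (Birgé and Massart 1998),
$$\mathrm{KL}(P\|Q)\le\Big(2+\log\max_x\frac{P(x)}{Q(x)}\Big)H^2(P,Q).$$

**Fact 3 (additive smoothing).** $\mathbb E\chi^2(P\|\hat P)\le C/n$ for every $P$.

To verify this, let $n_x$ be the count of $x$, put $Y_x=(n+1)P(x)-(n_x+1)$, and let $a=\min\{1,n_0\min_xp_{\mu_0}(x)\}$. The binomial bound $(n+1)P(x)\,\mathbb E[1/(n_x+1)]\le1$ gives $\mathbb E[Y_x^2/(n_x+1)]\le1$. It remains to sum the inequality
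$$\frac{(P(x)-\hat P(x))^2}{\hat P(x)}\le\frac{2Y_x^2+2(n_0+1)^2}{(n+n_0)\,a\,(n_x+1)}.$$

**Fact 4 (Le Cam's method; see Tsybakov 2009).** Suppose that $H^2(P_1,P_2)\le K/n\le1$, and that $\max_i\mathrm{Ex}_{P_i}(q)\ge\delta$ for every $q\in\mathcal E$. Then every proper estimator, randomized or not, has risk at least $4^{-K-1}\delta$ under $P_1$ or $P_2$.

Indeed, the sum of the two risks is at least $\delta$ times the overlap of the two product measures. This overlap is at least $\frac12(1-H^2(P_1,P_2)/2)^{2n}\ge\frac124^{-K}$.

## Appendix B. Missing Proofs for Section 3

Since $L(0)=0$ and $\nabla L(0)=0$, the choice of $\sigma$ gives
$$\|y\|^2/4\le L(y)\le\|y\|^2\qquad\text{for }\|y\|\le\sigma.\tag{6}$$

**Proof of Lemma 1.** On $\mathcal G$, the convex function $L(y)-\langle y,\hat\mu\rangle$ vanishes at $0$ and is positive on the sphere of radius $\sigma$. Hence $\|\hat y\|<\sigma$. Strong convexity on this ball and $\nabla L(\hat y)=\hat\mu$ give
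$$L(\hat y)\le\langle\hat\mu,\hat y\rangle-\frac{\|\hat y\|^2}{2(1+\varepsilon)}\le\frac{1+\varepsilon}2\|\hat\mu\|^2.$$

Take a $1/2$-net of the unit sphere with at most $5^d\le e^{2d}$ points. On $\mathcal G^c$, some net point $v$ has $\langle v,\hat\mu\rangle\ge\sigma/8$. For fixed $v$, Chernoff's bound with parameter $\sigma/16$ and (6) bound the probability of this by
$$\exp\left(\frac{n\sigma^2}{256}-\frac{(n+n_0)\sigma^2}{128}+\frac{n_0\sigma r}{16}\right)\le\exp\left(-\frac{(n+n_0)\sigma^2}{256}+\frac{n_0\sigma r}{16}\right).$$
A union bound finishes the proof. ∎

**Proof of Lemma 2.** Comparing $\hat y$ with $0$ gives $L(\hat y)\le\langle\hat y,\hat\mu\rangle$. The convex conjugate of $L$ at $\mu_s=\mu_0/(1-s)$ equals $D$, so $\langle\hat y,\mu_0\rangle\le(1-s)(L(\hat y)+D)$. Together these give
$$(n+n_0s)L(\hat y)\le\Big\langle\hat y,\sum_iT(X_i)\Big\rangle+n_0D,$$
which is the first claim.

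Put $\sigma_1=\min\{\sigma,1\}$ and $b_1=\min\{b,1\}$, and let $\omega_d$ be the volume of the unit ball. By (6) and convexity, $L(y)\ge\sigma_1\|y\|/4-1/16$ for all $y$. Let $W=\int e^{\varphi(y)}dy$, where the integrand is $0$ wherever $L=\infty$. By Tonelli's theorem and $L\ge0$,
$$\mathbb EW=\int e^{-bL(y)}dy\le\int e^{-b_1L(y)}dy\le e^{1/16}\,\omega_d\,d!\left(\frac4{b_1\sigma_1}\right)^d.$$

Let $y'$ be uniform on the centered ball of radius $a=\sigma_1/\sqrt{n+b}$. The linear part of $\varphi(y')$ averages to zero, so $\mathbb E_{y'}\varphi(y')\ge-(n+b)a^2\ge-1$. Concavity of $\varphi$ and Jensen's inequality give
$$W\ge\omega_d(a/2)^d\,\mathbb E_{y'}e^{\varphi((\hat y+y')/2)}\ge\omega_d(a/2)^d\,e^{\varphi(\hat y)/2-1/2}.$$
Therefore
$$\mathbb Ee^{\varphi(\hat y)/2}\le2\,d!\left(\frac{8\sqrt{n+b}}{b_1\sigma_1^2}\right)^d\le e^{d\lambda_n},$$
using $2\,d!\le(2d)^d$, $b\le n_0$ and $b_1\ge\min\{n_0s,1\}/2$. ∎

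## Appendix C. Missing Proofs for Section 4

**Proof of Lemma 3.** By (2), every $x\in\mathrm{face}(\{u\le1\})$ has $u(x)\le N/\beta$. So $\kappa\le N/\beta$. For fixed $u$, the sets $\{u\le k\}$ and $\{u\le\kappa\}$ coincide when $k$ is slightly above $\kappa$. Hence (1) holds at $\kappa$.

For each triple $(S,R,x)$ with $x\in\mathrm{face}(S)\setminus\mathrm{span}(R)$, consider the linear program
$$\max\{k:\ u\in\mathcal L_+,\ u\le1\text{ on }S,\ u\ge k\text{ outside }R\}.$$
A feasible point with $k>\kappa$ would violate (1) at $\kappa$, so every value is at most $\kappa$. Conversely, a violation of (1) at level $k$ gives a feasible point of value $k$, with $S=\{u\le1\}$ and $R=\{u\le k\}$. The choice $S=\mathcal X$, $R=\emptyset$ has value $1$. There are finitely many programs, so one of them attains the value $\kappa$.

Suppose $\kappa>1$. Let $(S,R,x^*)$ be such a triple and $u$ an optimal solution. Then $x^*\in\mathrm{face}(\{u\le1\})$, and $x^*\notin\mathrm{span}(\{u<\kappa\})$ because $\{u<\kappa\}\subseteq R$. The definition of the span supplies $h$.

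It remains to show that $m=\min u$ is zero. The set $S$ is nonempty because $\mathrm{face}(\emptyset)=\emptyset$, so $m\le1$. If $m=1$, then $u-1\in\mathcal L_+$ vanishes on $S$ and hence at $x^*$, contradicting $u(x^*)\ge\kappa$. If $0<m<1$, then $v=(u-m)/(1-m)$ satisfies $\{v\le1\}=\{u\le1\}$ and $\{v\le\kappa\}\subseteq\{u<\kappa\}$. This contradicts (1) at $\kappa$. ∎

**Proof of (4).** Call $\{w>0\}$ and $\{w<0\}$ the two sides. Any two points support a nonzero function in $\mathcal L$, and it can be taken nonnegative exactly when they lie on opposite sides. Thus $\mathrm{span}(R)=\mathcal X$ if $R$ misses at most one point, and $\mathrm{span}(R)=R$ otherwise. Likewise, $\mathrm{face}(S)=\mathcal X$ if $S$ contains a whole side, and $\mathrm{face}(S)=S$ otherwise.

So (1) fails exactly when some $u\in\mathcal L_+$ is at most $1$ on one side and exceeds $k$ at two points of the other. The relation $\langle w,u\rangle=0$ then forces $k$ to be below the ratio in (4). For the converse, let $u$ equal that ratio on a minimizing pair, $0$ on the rest of its side, and $1$ on the opposite side. ∎

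**Proof of Lemma 4.** Let $S=\{z:q(z)\ge\beta P(x)/N\}$. If a generator $g$ is positive at $x$, then $\langle q,g\rangle=\langle P,g\rangle\ge\beta P(x)$. So some $z$ has $q(z)g(z)\ge\beta P(x)/N$. This point lies in $S$ and has $g(z)>0$. Hence $x\in\mathrm{face}(S)$.

Put $t=\log(1/(c_0P(x)))>0$ and
$$u=\frac1t\log\frac{\nu}{\nu_{\min}\,q}\in\mathcal L_+.$$
Then $u\le1$ on $S$, so $x\in\mathrm{face}(\{u\le1\})$. By (1), $x\in\mathrm{span}(\{u\le\kappa\})$, and by (2), $u(x)\le N/\beta$. Both claims now follow from $q\ge e^{-tu}$. ∎

**Proof of Lemma 5.** We first prove a symmetric inequality and then sum it over dyadic scales.

*Step 1.* Let $P_0,P_1$ be positive distributions. Put $P_t=(1-t)P_0+tP_1$, $q_t=\Pi P_t$ and $\rho(x)=\min\{P_0(x),P_1(x)\}$. Define
$$J=\mathrm{KL}(q_0\|q_1)+\mathrm{KL}(q_1\|q_0)=\Big\langle P_1-P_0,\ \log\frac{q_1}{q_0}\Big\rangle,$$
where the equality holds because $\log(q_1/q_0)\in\mathcal L$. We claim that
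$$J\le C\left(\sum_x\frac{(P_1(x)-P_0(x))^2}{\rho(x)}\right)^{\alpha}.\tag{7}$$

The mixture $(1-t)q_0+tq_1$ has the same mean as $q_t$. Fact 1 and convexity therefore give
$$\mathrm{KL}(q_t\|q_0)\le\mathrm{KL}\big((1-t)q_0+tq_1\,\|\,q_0\big)\le J.$$
By Fact 2, $|\sqrt{q_t(z)}-\sqrt{q_0(z)}|\le\sqrt J$ for all $z$ and all $t\in[0,1]$.

Fix $x$, and set $\eta=(c_0\rho(x))^\kappa$, $B_t=\{z:q_t(z)\ge\eta\}$ and $\bar q=\max\{q_0,\eta\}$. Since $P_t(x)\ge\rho(x)$, Lemma 4 gives $x\in\mathrm{span}(B_t)$. For $z\in B_t$, the numbers $\sqrt{q_t(z)}$ and $\sqrt{\bar q(z)}$ are both at least $\sqrt\eta$ and differ by at most $\sqrt J$. Hence
$$|\log q_t(z)-\log\bar q(z)|\le2\log\big(1+\sqrt{J/\eta}\big).$$
Applying (3) to $\log(q_t/\nu)\in\mathcal L$, we obtain
$$\left|\log\frac{q_t(x)}{\nu(x)}-\sum_{z\in B_t}a_z^{B_t,x}\log\frac{\bar q(z)}{\nu(z)}\right|\le2\Lambda\log\big(1+\sqrt{J/\eta}\big).$$

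The sum depends on $t$ only through the set $B_t$, which takes at most $2^N$ values. So the range of $t\mapsto\log q_t(x)$ is covered by $2^N$ intervals of length $4\Lambda\log(1+\sqrt{J/\eta})$. By continuity, that range is itself an interval. Using $\log(1+y)\le\kappa y^{1/\kappa}$ for $y\ge0$, we conclude that
$$\left|\log\frac{q_1(x)}{q_0(x)}\right|\le2^{N+2}\Lambda\log\big(1+\sqrt{J/\eta}\big)\le2^{N+2}\Lambda\kappa\,\frac{J^{1/(2\kappa)}}{\sqrt{c_0\rho(x)}}.$$
Substitute this into the formula for $J$ and apply Cauchy–Schwarz:
$$J\le CJ^{1/(2\kappa)}\left(\sum_x\frac{(P_1(x)-P_0(x))^2}{\rho(x)}\right)^{1/2}.$$
Solving for $J$ gives (7).

*Step 2.* Now let $P$ be arbitrary and $Q$ positive. For $t\in(0,1]$, put $Q_t=(1-t)P+tQ$ and $\pi_t=\Pi Q_t$. Write $\ell_P(q)=-\langle P,\log q\rangle\ge0$. Since $\pi_t$ minimizes $\ell_{Q_t}$ over $\mathcal E$,
$$\ell_P(\pi_t)-\ell_P(\pi_{t/2})\le\Big\langle P-Q_t,\log\frac{\pi_{t/2}}{\pi_t}\Big\rangle=2\Big\langle Q_{t/2}-Q_t,\log\frac{\pi_{t/2}}{\pi_t}\Big\rangle.$$
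Both $Q_t$ and $Q_{t/2}$ are at least $(t/2)Q$, and their difference is $(t/2)(Q-P)$. By (7), the right-hand side is at most $C\,(t\,\chi^2(P\|Q))^\alpha$.

For every $q\in\mathcal E$ we also have
$$(1-t)\ell_P(\pi_t)\le\ell_{Q_t}(\pi_t)\le\ell_{Q_t}(q)\to\ell_P(q)\qquad\text{as }t\to0.$$
Hence $\ell_P(\pi_t)\to\inf_{\mathcal E}\ell_P$. Telescoping over $t=2^{-j}$ gives
$$\mathrm{Ex}_P(\Pi Q)\le C\chi^2(P\|Q)^\alpha\sum_{j\ge0}2^{-j\alpha},$$
which proves the lemma. ∎

**Proof of Lemma 6.** For each sign pattern in $\{-,0,+\}^{\mathcal X}$ attained by a function in $\mathcal L$, fix one such function $g$, scaled so that $|g|\ge1$ on its support. The vector $\Pi P-\Pi Q$ has the same sign pattern as $\log(\Pi P/\Pi Q)\in\mathcal L$. With the corresponding $g$,
$$\|\Pi P-\Pi Q\|_1\le\langle\Pi P-\Pi Q,g\rangle=\langle P-Q,g\rangle\le\|g\|_\infty\|P-Q\|_1.$$
There are finitely many sign patterns, so the constant is uniform. ∎
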